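\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}

\title{A Short Proof of the Regret Bounds for Recovering Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the recovering bandits problem of Pike-Burke and Gr\"unew\"alder, in which the mean reward of an arm is a Gaussian process in the time since its last play. Their main results bound the $d$-step lookahead regret of a UCB and a Thompson sampling algorithm, with and without repeated plays inside a lookahead. We give one short proof of all four bounds. The idea is to truncate, in the analysis only, the posterior variance of the total reward of a lookahead at $d$. This costs a constant factor in the regret, and the truncated variances are controlled by a single determinant, so the posterior never has to be followed inside a lookahead. The proof also avoids a variance inequality in the original analysis which fails for $d\geq 4$.
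\end{abstract}

\section{Introduction}

In a multi-armed bandit problem \cite{auer,thompson}, a learner repeatedly picks one of $K$ arms and observes a noisy reward, with the goal of collecting as much as possible in $T$ rounds. Often the value of an arm depends on how recently it was used. A listener who has just heard a song, for instance, may not want it again until next week. Pike-Burke and Gr\"unew\"alder \cite{pbg} introduced recovering bandits to model such effects. Each arm has an unknown recovery function, drawn from a Gaussian process (GP), which maps the time since its last play to its mean reward.

Since every play changes the future rewards, it pays to plan. The algorithms $d$RGP-UCB and $d$RGP-TS of \cite{pbg} commit to a block of $d$ arms at a time, using upper confidence bounds (UCB) and Thompson sampling (TS) respectively. The main theorems of \cite{pbg} bound their Bayesian regret against the best block. The hard case is when an arm may be repeated within a block. The rewards in the block are then correlated, and the variance of their total can be as large as $d^2$.

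Here we prove these theorems for the same algorithms, with the same parameters and rates. The proof works with one quantity,
\[
v=\min\{\text{posterior variance of the total mean reward of the chosen block},\ d\},
\]
and has two steps.
\begin{enumerate}
\item The sum of $v$ over all blocks is bounded by the log-determinant that defines the information gain, times a factor of order $1$ without repeats and of order $d$ with repeats (Lemma~\ref{lem:var}).
\item Up to a summable error, the expected regret of a block is at most $5\alpha\sqrt{\E v}$, where $\alpha$ is the confidence parameter (Lemma~\ref{lem:block}). Truncation is harmless because at variance $d$ the confidence width $\alpha\sqrt d$ is already as large, up to a constant, as the reward any block can be expected to have.
\end{enumerate}
The Cauchy--Schwarz inequality then gives all four bounds. The two algorithms are treated together, and the two kinds of lookahead differ only in the last lines of step 1.

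Section~\ref{sec:lit} compares this with earlier arguments. Sections~\ref{sec:def} and~\ref{sec:reg} recall the model and the regret, and Section~\ref{sec:alg} gives the algorithms and the results. The complete proof is in Appendices~\ref{app:prelim} and~\ref{app:main}.

\section{Related Work}\label{sec:lit}

The bounds we prove are Theorems 2, 3, 5 and 6 and Corollary 7 of \cite{pbg}, and we know of no later proof of them. The analysis there uses six lemmas together with results from \cite{srinivas,russo}. For repeated plays, it bounds the variance of a block by three times the sum of its marginal variances. It then computes, by block matrix inversion, how one observation changes a posterior variance, and telescopes these changes along the block. We need none of these steps. Moreover, the first of them fails for $d\geq4$, and the resulting bound on the sum of untruncated variances is false (Appendix~\ref{app:example}). Our proof shows that the theorems nevertheless hold as stated.

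In GP bandits, bounding variances by the information gain through concavity of the logarithm is due to \cite{srinivas}. The use of confidence bounds to control the Bayesian regret of both UCB and TS, including the estimate of the Gaussian overshoot, is due to \cite{russo} and is also the starting point of \cite{pbg}. Replacing the optimal value by the optimal value of a posterior sample is a device used in \cite{osband}. Truncated variances are familiar from the elliptical potential lemma for linear bandits \cite{abbasi}. We use all of these ideas.

The closest work to our first step is on combinatorial GP bandits. Nika et al.\ \cite{nika} relate the information gain to the eigenvalues of the covariance matrix of a batch, and \cite{sandberg} use this to bound Bayesian regret. Their bounds involve the largest such eigenvalue. Without repeated arms it is at most $1$, and in that case our first step is essentially theirs. With repeats it can equal $d$. Their approach then gives $d\log T$ in place of $\log T$ for TS, and loses a factor $\sqrt d$ for the confidence parameter of $d$RGP-UCB.

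The closest work to our second step treats actions of large uncertainty separately in batched problems \cite{takemura,takeno}; see also the burn-in terms in \cite{chan}. These are frequentist results for other algorithms, with bounded mean rewards. Takeno and Iwazaki \cite{takeno} put a threshold on the variance of each single query, and combine a counting argument with an inequality between posterior variances. Our contribution is to truncate the variance of the block total, at the level matching the confidence parameter. The blocks of large variance are then absorbed into the main term, and no comparison of posterior variances within a block is required.

\section{Problem Definition}\label{sec:def}

There are $K\geq2$ arms. At round $t$, arm $j$ has a state $Z_{j,t}\in\cZ=\{0,\dots,z_{\max}\}$, and the initial states are known. Playing arm $J_t$ resets its state to $0$ and moves every other arm to $\min\{Z_{j,t}+1,z_{\max}\}$. The learner observes $f_{J_t}(Z_{J_t,t})+\epsilon_t$, where the $\epsilon_t$ are independent $\cN(0,\sigma^2)$ noise variables and $\sigma>0$ is known.

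The recovery functions $f_1,\dots,f_K$ are independent centered GPs with known kernel $k$. As in the proofs of \cite{pbg}, the kernel is normalized so that $k(z,z)\leq1$. We regard $f$ as one Gaussian vector indexed by the
\[
n=K|\cZ|
\]
pairs $x=(j,z)$. For lists $S,S'$ of pairs, possibly with repetitions, let $\bK_{S,S'}$ be the matrix of prior covariances. After observations at $S$, the posterior of $f$ is Gaussian, and its covariance matrix on a list $X$ is \cite{rasmussen}
\begin{equation}\label{eqn:post}
\bK_{X,X}-\bK_{X,S}(\bK_{S,S}+\sigma^2\bI)^{-1}\bK_{S,X}.
\end{equation}
This remains true when $S$ is chosen adaptively, because the selection rule contributes no factor depending on $f$ to the likelihood. By \eqref{eqn:post}, posterior variances are at most prior variances, and different arms remain independent.

\section{Defining the Regret}\label{sec:reg}

Fix a depth $1\leq d\leq T$. Block $h$ consists of rounds $(h-1)d+1,\dots,hd$, and $\cF_h$ denotes the history of plays and rewards before it. Following \cite{pbg}, we count $H=\lfloor T/d\rfloor+1$ full blocks, so $Hd\leq2T$.

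\paragraph{Lookahead Trees.}
Given the states at the start of block $h$, a sequence of $d$ arms determines the list of pairs $i=(x_1,\dots,x_d)$ at which $f$ would be observed. This list is a \emph{leaf} of the lookahead tree. For a vector $g$ indexed by pairs, write $M_i(g)=\sum_{\ell=1}^d g(x_\ell)$. In the \emph{multiple play} case, $\cL_h$ is the set of all leaves. In the \emph{single play} case, $d\leq K$ and $\cL_h$ contains only the leaves with distinct arms. In both cases $\cL_h$ is determined by $\cF_h$ and $|\cL_h|\leq K^d\leq n^d$.

\paragraph{$d$-step Lookahead Regret.}
If the learner plays the leaf $I_h\in\cL_h$ in block $h$, its Bayesian regret is
\[
\E[\Reg_T^{(d)}]=\sum_{h=1}^H\E[r_h],\qquad r_h=\max_{i\in\cL_h}M_i(f)-M_{I_h}(f).
\]
We write $\Reg_T^{(d,s)}$ in the single play case and $\Reg_T^{(d,m)}$ in the multiple play case.

\section{Regret of the Gaussian Process Algorithms}\label{sec:alg}

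Given $\cF_h$, the value $M_i(f)$ is Gaussian. Denote its mean by $\eta_h(i)$ and its variance by $\varsigma_h^2(i)$, and set
\begin{equation}\label{eqn:alpha}
U_h(i)=\eta_h(i)+\alpha_h\varsigma_h(i),\qquad \alpha_h=\sqrt{2\log\big(n^d(hd)^2\big)}.
\end{equation}
This is the confidence parameter of \cite{pbg} at round $t=(h-1)d+1$. Their algorithms are as follows, with ties broken by a fixed rule.
\begin{itemize}
\item $d$RGP-UCB plays a leaf $I_h\in\cL_h$ maximizing $U_h(i)$.
\item $d$RGP-TS draws a fresh sample $\tilde f_h$ from the posterior of $f$ and plays a leaf $I_h\in\cL_h$ maximizing $M_i(\tilde f_h)$. Sampling only the coordinates that occur in the tree, as in \cite{pbg}, gives the same policy.
\end{itemize}
For both algorithms, $I_h$ and $f$ are independent given $\cF_h$.

The kernel enters the bounds through the maximal information gain of one arm \cite{srinivas},
\begin{equation}\label{eqn:gamma}
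\gamma_T=\max_{N\leq T}\ \max_{z_1,\dots,z_N\in\cZ}\ \frac12\log\det\big(\bI+\sigma^{-2}[k(z_a,z_b)]_{a,b=1}^N\big).
\end{equation}
The quantity maximized is the mutual information between a recovery function and $N$ noisy observations of it, so this is the $\gamma_T$ of \cite{pbg}. We abbreviate
\[
\Gamma=\frac{4K\gamma_T}{\log(1+\sigma^{-2})},\qquad c_\sigma=\frac{42}{\sqrt{\log(1+\sigma^{-2})}},
\]
and define the \emph{truncated variance} of block $h$ by
\[
v_h=\min\{\varsigma_h^2(I_h),\,d\}.
\]

\subsection{Single Play Lookahead}

When the arms in a block are distinct, their values are independent, so $\varsigma_h^2(I_h)\leq d$ and the truncation has no effect. The following recovers Theorems 2 and 3 of \cite{pbg}.

\begin{theorem}\label{thm:single}
In the single play case, both $d$RGP-UCB and $d$RGP-TS have
\[
\E[\Reg_T^{(d,s)}]\leq c_\sigma\sqrt{KT\gamma_T\log(TK|\cZ|)}.
\]
\end{theorem}

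\subsection{Multiple Play Lookahead}

With repeats, a block can have variance $d^2$ while its information gain is only of order $\log d$. Truncation removes this mismatch. We state the resulting bound for both cases.

\begin{lemma}\label{lem:var}
Let $\rho=1$ in the single play case and $\rho=d$ in the multiple play case. On every run,
\[
\sum_{h=1}^H v_h\leq\rho\,\Gamma.
\]
\end{lemma}

The factor $\rho$ accounts for the whole difference between the two cases. The following recovers Theorems 5 and 6 of \cite{pbg}.

\begin{theorem}\label{thm:multi}
In the multiple play case, both $d$RGP-UCB and $d$RGP-TS have
\[
\E[\Reg_T^{(d,m)}]\leq c_\sigma\sqrt{KT\gamma_T\log\big((K|\cZ|)^dT\big)}.
\]
\end{theorem}

\subsection{Instantaneous Algorithm}

For $d=1$ the two cases coincide, and either theorem gives Corollary 7 of \cite{pbg}.

\begin{corollary}
Both $1$RGP-UCB and $1$RGP-TS have $\E[\Reg_T^{(1)}]\leq c_\sigma\sqrt{KT\gamma_T\log(TK|\cZ|)}$.
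\end{corollary}

\section{Conclusion}

The four lookahead regret bounds for recovering bandits follow from two short lemmas about the truncated variance of a block. They hold for every depth $d\leq T$, with an explicit constant that depends only on the noise level. The recovery dynamics enter only through the fact that the available leaves are known at the start of a block, so the proof applies unchanged to any other known deterministic dynamics on $\cZ$.

{\small
\begin{thebibliography}{99}

\bibitem{abbasi}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari.
Improved algorithms for linear stochastic bandits.
In \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem{auer}
P.~Auer, N.~Cesa-Bianchi, and P.~Fischer.
Finite-time analysis of the multiarmed bandit problem.
\emph{Machine Learning}, 47:235--256, 2002.

\bibitem{chan}
J.~Chan, A.~Pacchiano, N.~Tripuraneni, Y.~S. Song, P.~Bartlett, and M.~I. Jordan.
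Parallelizing contextual bandits.
arXiv:2105.10590, 2021.

\bibitem{horn}
R.~A. Horn and C.~R. Johnson.
\emph{Matrix Analysis}.
Cambridge University Press, second edition, 2013.

\bibitem{nika}
A.~Nika, S.~Elahi, and C.~Tekin.
Contextual combinatorial bandits with changing action sets via Gaussian processes.
\emph{Transactions on Machine Learning Research}, 2025. arXiv:2110.02248.

\bibitem{osband}
I.~Osband, D.~Russo, and B.~Van~Roy.
(More) efficient reinforcement learning via posterior sampling.
In \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem{pbg}
C.~Pike-Burke and S.~Gr\"unew\"alder.
Recovering bandits.
In \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1910.14354.

\bibitem{rasmussen}
C.~E. Rasmussen and C.~K.~I. Williams.
\emph{Gaussian Processes for Machine Learning}.
MIT Press, 2006.

\bibitem{russo}
D.~Russo and B.~Van~Roy.
Learning to optimize via posterior sampling.
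\emph{Mathematics of Operations Research}, 39(4):1221--1243, 2014.

\bibitem{sandberg}
J.~Sandberg, N.~{\AA}kerblom, and M.~Haghir~Chehreghani.
Bayesian analysis of combinatorial Gaussian process bandits.
In \emph{International Conference on Learning Representations}, 2025. arXiv:2312.12676.

\bibitem{srinivas}
N.~Srinivas, A.~Krause, S.~Kakade, and M.~Seeger.
Gaussian process optimization in the bandit setting: No regret and experimental design.
In \emph{International Conference on Machine Learning}, 2010.

\bibitem{takemura}
K.~Takemura, S.~Ito, D.~Hatano, H.~Sumita, T.~Fukunaga, N.~Kakimura, and K.~Kawarabayashi.
Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff functions.
arXiv:2101.07957, 2021.

\bibitem{takeno}
S.~Takeno and S.~Iwazaki.
Improved regret analysis for parallel Gaussian process bandit optimization.
arXiv:2608.16492, 2026.

\bibitem{thompson}
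W.~R. Thompson.
On the likelihood that one unknown probability exceeds another in view of the evidence of two samples.
\emph{Biometrika}, 25:285--294, 1933.

\end{thebibliography}
}

\clearpage
\appendix
\begin{center}\Large Supplementary Material\end{center}

\section{Preliminaries}\label{app:prelim}

We use two textbook facts about a positive definite matrix \cite[Sections 0.8.5 and 7.8]{horn}. Its determinant equals the determinant of a leading principal submatrix times that of the Schur complement (Schur's formula). For any partition of the indices, its determinant is at most the product of the determinants of the corresponding principal submatrices (Fischer's inequality).

Since the logarithm is concave and increasing,
\begin{equation}\label{eqn:concave}
\min\{\lambda,1\}\leq\frac{\log(1+\sigma^{-2}\lambda)}{\log(1+\sigma^{-2})}\qquad\text{for all }\lambda\geq0.
\end{equation}
Taking $\lambda=k(z,z)$, and $N=1$ in \eqref{eqn:gamma}, shows in particular that $k(z,z)\leq\Gamma$.

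\begin{proof}[Proof of Lemma~\ref{lem:var}]
Fix a run and let $S$ be the list of the $Hd\leq2T$ pairs played. Put $\bA=\bI+\sigma^{-2}\bK_{S,S}$, and let $\bC_h$ be the $d\times d$ covariance matrix of $f$ on the list $I_h$, under the posterior given $\cF_h$. By \eqref{eqn:post}, the Schur complement of the first $h-1$ blocks within the first $h$ blocks of $\bA$ is $\bI+\sigma^{-2}\bC_h$. Hence
\[
\sum_{h=1}^H\log\det(\bI+\sigma^{-2}\bC_h)=\log\det\bA\leq4K\gamma_T.
\]
For the inequality, split the plays of each arm into at most two groups of size at most $T$, and apply Fischer's inequality and \eqref{eqn:gamma}. If $\lambda_{h,1}\geq\dots\geq\lambda_{h,d}\geq0$ are the eigenvalues of $\bC_h$, then \eqref{eqn:concave} gives
\[
\sum_{h=1}^H\sum_{\ell=1}^d\min\{\lambda_{h,\ell},1\}\leq\Gamma.
\]
Now $\varsigma_h^2(I_h)=\mathbf 1^\top\bC_h\mathbf 1$, where $\mathbf 1$ is the vector of ones. In the single play case, $\bC_h$ is diagonal with entries in $[0,1]$, so $v_h=\sum_\ell\min\{\lambda_{h,\ell},1\}$. In the multiple play case, $\mathbf 1^\top\bC_h\mathbf 1\leq d\lambda_{h,1}$, so $v_h\leq d\min\{\lambda_{h,1},1\}$. Summing over $h$ proves the lemma.
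\end{proof}

We also record two standard Gaussian estimates. For $\xi\sim\cN(0,1)$ and $\alpha\geq0$,
\begin{equation}\label{eqn:tail}
\E[(\xi-\alpha)_+]\leq\E[\xi\,\one\{\xi>\alpha\}]=\frac{e^{-\alpha^2/2}}{\sqrt{2\pi}}.
\end{equation}
Under the prior, each $f(x)$ is centered with variance at most $1$. Jensen's inequality then gives $\exp(\E[\|f\|_\infty^2]/4)\leq\sum_x\E[e^{f(x)^2/4}]\leq\sqrt2\,n\leq n^{3/2}$, that is,
\begin{equation}\label{eqn:max}
\E[\|f\|_\infty^2]\leq6\log n.
\end{equation}

\section{Theoretical Results for Both Algorithms}\label{app:main}

The next lemma bounds the regret of a block by its truncated variance.

\begin{lemma}\label{lem:block}
For either algorithm, in either case, and for every block $h$,
\[
\E[r_h]\leq5\alpha_h\sqrt{\E[v_h]}+\frac{\sqrt\Gamma}{2h^2}.
\]
\end{lemma}

\begin{proof}
We omit the subscript $h$. Let $g=f$ for UCB and $g=\tilde f$ for TS, and put
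\[
D=\max_{i\in\cL}M_i(g)-M_I(f),\qquad W=\sum_{i\in\cL}\big(M_i(g)-U(i)\big)_+,\qquad B=\{\varsigma^2(I)>d\}.
\]
The vectors $g$ and $f$ have the same law given $\cF$, and hence also unconditionally. Since $\cL$ is determined by $\cF$, we have $\E[r]=\E[D]$.

Every leaf satisfies $M_i(g)\leq U(i)+W$. The leaf $I$ maximizes the left side under TS and the right side under UCB. Either way $\max_iM_i(g)\leq U(I)+W$, and since $W\geq0$,
\begin{equation}\label{eqn:split}
D\leq\big(U(I)-M_I(f)\big)\one_{B^c}+D\,\one_B+W.
\end{equation}

For the first term, $I$ and $f$ are independent given $\cF$, so $\E[M_I(f)\mid\cF,I]=\eta(I)$. The event $B$ is determined by $\cF$ and $I$. Therefore this term has expectation
\[
\alpha\,\E[\varsigma(I)\one_{B^c}]\leq\alpha\sqrt{\E[v]}.
\]

For the second term, $|D|\leq d(\|g\|_\infty+\|f\|_\infty)$. By \eqref{eqn:max} and $\alpha^2\geq2d\log n$, we get $\E[D^2]\leq24d^2\log n\leq12d\alpha^2$. Also $\PP(B)\leq\E[v]/d$, because $v=d$ on $B$. By Cauchy--Schwarz,
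\[
\E[D\,\one_B]\leq\sqrt{\E[D^2]\,\PP(B)}\leq\sqrt{12}\,\alpha\sqrt{\E[v]}.
\]

For the third term, $M_i(g)\sim\cN(\eta(i),\varsigma^2(i))$ given $\cF$, and $\varsigma(i)\leq d\max_z\sqrt{k(z,z)}\leq d\sqrt\Gamma$. There are at most $n^d$ leaves, so \eqref{eqn:tail} and \eqref{eqn:alpha} give
\[
\E[W]\leq n^d\cdot d\sqrt\Gamma\cdot\frac{1}{\sqrt{2\pi}\,n^d(hd)^2}\leq\frac{\sqrt\Gamma}{2h^2}.
\]
Inserting the three bounds in \eqref{eqn:split} and using $1+\sqrt{12}<5$ proves the lemma.
\end{proof}

Now sum over the blocks, using $\alpha_h\leq\alpha_H$ and $\sum_h h^{-2}<2$. By Cauchy--Schwarz, Lemma~\ref{lem:var} and $\alpha_H\geq1$,
\[
\E[\Reg_T^{(d)}]\leq5\alpha_H\Big(H\,\E\Big[\sum_{h=1}^Hv_h\Big]\Big)^{1/2}+\sqrt\Gamma\leq6\alpha_H\sqrt{H\rho\,\Gamma}.
\]
We have $H\leq2T/d$ and $\alpha_H^2\leq2d\log n+4\log(2T)\leq6\log(n^dT)$, since $n\geq2$. As $6\sqrt{48}<42$, the definition of $\Gamma$ yields
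\begin{equation}\label{eqn:final}
\E[\Reg_T^{(d)}]\leq c_\sigma\sqrt{KT\gamma_T\cdot\frac{\rho}{d}\log(n^dT)}.
\end{equation}

\subsection{Non-Repeating}
\begin{proof}[Proof of Theorem~\ref{thm:single}]
Take $\rho=1$ in \eqref{eqn:final} and use $\frac1d\log(n^dT)\leq\log(nT)$.
\end{proof}

\subsection{Repeating}
\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Take $\rho=d$ in \eqref{eqn:final}.
\end{proof}

\section{Necessity of the Truncation}\label{app:example}

This example is not part of the proof. It shows that Lemma~\ref{lem:var} fails for untruncated variances, even up to a constant factor.

Consider the multiple play case with $K=2$, $\sigma=1$, $k\equiv1$ and $T=d^2$. In the first block, a leaf that plays the two arms $a$ and $d-a$ times has mean $0$ and variance $a^2+(d-a)^2$. Thus $d$RGP-UCB plays one arm $d$ times, and $\varsigma_1^2(I_1)=d^2$. The $d$ marginal variances sum to $d$. The bound of the block variance by three times this sum, used in Section 5.2 and Lemma 11 of \cite{pbg}, therefore fails for $d\geq4$.

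Furthermore, $\gamma_T=\frac12\log(1+d^2)$ here, so
\[
\frac{\sum_{h=1}^H\varsigma_h^2(I_h)}{dK\gamma_T}\geq\frac{d}{\log(1+d^2)}\longrightarrow\infty\qquad\text{as }d\to\infty.
\]
Hence the estimate $\sum_h\varsigma_h^2(I_h)=O(dK\gamma_T)$, through which the multiple play analysis of \cite{pbg} passes, does not hold uniformly in $d$.

\end{document}
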